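# Minimal Test Collections: Greedy Judging Gathers Evidence Optimally under Exchangeable Relevance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Comparing two retrieval systems on a topic by average precision requires relevance judgments, and each judgment can guide the choice of the next. Carterette, Allan and Sitaraman proved that, when documents are relevant independently with a common probability, a greedy rule finds the best *fixed* set of $k$ documents for the *expected* left-hand side of their stopping condition. We prove that the adaptive greedy rule is best among *all adaptive policies* for the *whole distribution* of that quantity, at every budget. The result holds for every exchangeable distribution of relevance, which the rule need not know.

We also treat their complete deterministic stopping condition, for independent relevance with known probabilities. Our policy reaches it with an expected number of judgments at most 12 times the minimum when the probabilities are equal. For $n$ documents with arbitrary probabilities the factor is $O(\sqrt{\log n})$.

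**Categories and Subject Descriptors:** H.3.4 Systems and Software: Performance Evaluation

**General Terms:** Algorithms, Theory

**Keywords:** evaluation, test collections, average precision, adaptive policies, stochastic dominance

## 1. INTRODUCTION

Relevance judgments are the expensive part of a test collection. When the only question is which of two ranked lists is better, many judgments cannot affect the answer, so the order of judging matters.

Consider an engineer who can afford an hour of an assessor's time. She sees each answer before choosing the next document. A guarantee about the best list drawn up in advance does not tell her whether some plan that reacts to the answers would do better.

A second case is a researcher with a new topic. He does not know its rate of relevance, and he will judge it only once. The chance of obtaining convincing evidence may matter more to him than the average amount.

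In a third case the budget is open, and judging continues until the comparison is settled. Here nonrelevant documents also count as progress, and some documents may be much more likely to be relevant than others.

We address these cases for two systems and one topic. For the first two we show that, if relevance is exchangeable, no amount of planning gathers evidence better than the greedy rule. For the third, assuming independent relevance with known probabilities, we bound the cost of reaching the stopping condition of [3] relative to the best adaptive policy. The results are theoretical, and complete proofs are in the appendix.

## 2. PREVIOUS WORK

Carterette, Allan and Sitaraman [3] wrote the difference in average precision as a quadratic form and derived a stopping condition from it. Their Theorem 1 concerns a set chosen without seeing any judgment. The algorithm they implement does use the answers, and they defer its analysis. Our Algorithm 1 is their rule of selecting by "relevant weight", and our Lemmas 1 and 2 rework their appendix.

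The method was developed further in Carterette's dissertation [2], which we have not been able to consult, and was applied at scale in [4]. Moffat et al. target judgments for rank-biased precision [10], and Schnabel et al. design unbiased sampling estimators for comparisons [11]. We know of no earlier proof of adaptive optimality, or of an approximation ratio for the stopping condition, for average precision.

Adaptive selection has also been studied outside retrieval. Golovin and Krause give approximation guarantees under adaptive submodularity [8]. Wang et al. prove exact optimality of an adaptive greedy rule for a threshold problem on matroids [12]. Deshpande et al. give a 3-approximation for evaluating linear threshold functions [7], which covers linear measures such as precision. These results do not apply here, since finding one relevant document can *raise* the value of another.

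We borrow two techniques. The linear algebra in Lemma 3 uses interpolation at the vertices of a generic hyperplane arrangement, as in Chung and Yao [5]. Its spanning step is a version of the Kind–Kleinschmidt basis for shellable complexes [9], and is close to the placeability arguments of de Boor, Ron and Shen [6]. Our contribution is to use this dimension count to compare adaptive policies. Lemma 4 adapts the primal-dual method for partial cover [1], whose stochastic form appears in [7].

## 3. INTUITION AND THEORY

Let $C=\{1,\dots,n\}$ be the documents and $R\subseteq C$ the unknown relevant set. Let $a_i$ and $b_i$ be the reciprocal ranks of document $i$ in the two systems, with 0 for a document that is not retrieved. Put

$$c_{ij}=\min(a_i,a_j)-\min(b_i,b_j),\qquad f(T)=\sum_{i,j\in T,\ i\le j}c_{ij}.$$

Then $\Delta AP=f(R)/|R|$ [3].

Define $f^+$ and $f^-$ in the same way from $\max(c_{ij},0)$ and $\max(-c_{ij},0)$. If $S$ and $N$ are the documents judged relevant and nonrelevant so far, then $L\le f(R)\le U$, where

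$$L=f^+(S)-f^-(C\setminus N),\qquad U=f^+(C\setminus N)-f^-(S).$$

We may therefore stop when

$$L>0,\quad\text{or}\quad U<0,\quad\text{or}\quad L=U=0. \tag{1}$$

The first alternative can be written $f(S)>f^-(C\setminus N)-f^-(S)$, which is the stopping condition of [3]. The other two cover the opposite outcome and a tie. We call the left-hand side $f(S)$ the *evidence* for the first system.

A *policy* chooses the next unjudged document from the answers so far, and possibly from independent coin flips. We write $S_k^\pi$ for the relevant documents found by policy $\pi$ in $k$ judgments. Relevance is *exchangeable* if $P(R=T)$ depends only on $|T|$. Examples are independent relevance with a common rate, a common rate drawn from an arbitrary prior, and a uniformly random relevant set of fixed size.

### 3.1 An Adaptive Algorithm

**Algorithm 1** (the policy $G$). Start with $S=\emptyset$ and repeat:

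1. Give each unjudged document the weight $w_i=c_{ii}+\sum_{j\in S}c_{ij}$.
2. Judge a document of largest weight, breaking ties by document number.
3. If it is relevant, add it to $S$.

Each step takes $O(n)$ operations if the weights are updated incrementally.

For a small example, let the two rankings be $(1,2,3,4,5)$ and $(1,3,2,5,4)$. Let documents be relevant independently with probability $1/2$, and allow two judgments. The best fixed pair is $\{1,2\}$, with expected evidence $1/8$. Algorithm 1 begins with document 2. It continues with document 1 if the answer is relevant, and with document 4 otherwise. Its expected evidence is $11/80$, so adaptive policies can beat every fixed set.

### 3.2 Why Looking Ahead Does Not Help

The argument of [3] can be adapted to show that the first $m$ relevant documents found by $G$ are the best $m$ documents in $R$. This says nothing about how long they take to find. Another policy might accept a slightly worse set and find it sooner, and for particular sets $R$ that does happen.

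We therefore count outcomes. Call an $m$-set good if its evidence reaches a given threshold, and consider polynomials of degree at most $j$ on the good sets. The good sets that any policy finds with at most $j$ nonrelevant judgments give linearly independent polynomials. Those that $G$ finds give a spanning family. So no policy finds more of them than $G$ does, and exchangeability turns this count into a probability.

### 3.3 Application to the Stopping Condition

Condition (1) involves four quantities. Relevant documents raise $f^+(S)$ and $f^-(S)$, while nonrelevant documents lower $f^+(C\setminus N)$ and $f^-(C\setminus N)$. We run one search for each.

Suppose document $i$ is relevant with probability $p_i$, independently of the others. A search for relevant documents may be charged $1/p_i$ for each success and nothing for a failure, without changing its expected cost. This lets us compare our policy with the optimal one separately for each $R$.

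## 4. RESULTS

Let $\tau_\theta^\pi$ be the first $k$ with $f(S_k^\pi)\ge\theta$, or $\infty$ if there is none.

**Theorem 1.** *Suppose relevance is exchangeable. For every policy $\pi$, every budget $0\le k\le n$ and every real $\theta$:*

*(a) for all $r$ and $m$,*

$$P\big(|R|=r,\ |S_k^G|=m,\ f(S_k^G)\ge\theta\big)\ \ge\ P\big(|R|=r,\ |S_k^\pi|=m,\ f(S_k^\pi)\ge\theta\big);$$

*(b) $\mathbb E\,h(|R|,|S_k^G|,f(S_k^G))\ge \mathbb E\,h(|R|,|S_k^\pi|,f(S_k^\pi))$ for every function $h$ that is nondecreasing in its last argument;*

*(c) $P(\tau_\theta^G\le k)\ge P(\tau_\theta^\pi\le k)$.*

Part (b) includes the expected evidence. It also includes the normalized quantities $f(S)/|R|$ and $f(S)/|S|$ (with $0/0=0$), the second of which is $\Delta AP$ on the judged collection. Part (c) says that $G$ reaches each fixed level of evidence with stochastically fewest judgments.

We prove a slightly more general form, which contains Theorem 1 of [3] as the case in which the answers are not random.

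**Theorem 2.** *Let $n\ge2$, and suppose documents are relevant independently with known probabilities $p_i\in(0,1)$. Let $\mathrm{OPT}$ be the least expected number of judgments with which any policy reaches (1). The expected number used by Algorithm 2 of the appendix is at most*

*(a) $\min\big\{12\,\mathrm{OPT},\ 6\,\mathrm{OPT}+3\sqrt{\mathrm{OPT}/(p(1-p))}\big\}$ if every $p_i$ equals $p$;*

*(b) $(48\lceil\sqrt\kappa\,\rceil+160)\,\mathrm{OPT}$ in general, where*

$$\kappa=\min\big\{\lceil\log_2 n\rceil,\ 1+\lceil\log_2(p_{\max}/p_{\min})\rceil\big\}.$$

*The algorithm uses polynomially many arithmetic operations in the size of the input.*

## 5. DISCUSSION

Two questions bear on the scope of these results:

- Can exchangeability be weakened in Theorem 1?
- How much of the full evaluation problem is covered?

### 5.1 Is Exchangeability Needed?

Conclusion (a) characterizes exchangeability. Suppose some policy satisfies (a) against all others. Take $\theta$ below every value of $f$. Both sides then sum to 1 over $r$ and $m$, so all the inequalities are equalities. Hence the law of $(|R|,|S_k^\pi|)$ does not depend on $\pi$.

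For the policy that judges a fixed $k$-set $T$, the event $|R|=|S_k^\pi|=k$ is the event $R=T$. So $P(R=T)$ depends only on $|T|$.

### 5.2 What Is Not Covered?

Theorem 1 is exact, but it concerns the evidence alone. Theorem 2 handles both sides of the stopping condition, but only approximately, and we do not claim that its factors are tight.

The benchmark in Theorem 2 is the best policy for condition (1). That condition is sufficient for determining the sign of $\Delta AP$, but it is not always necessary. We do not analyze the 95% confidence rule of [3].

## 6. CONCLUSION

For two rankings on one topic with exchangeable relevance, greedy judging gives the best possible distribution of evidence at every budget. With independent relevance and known probabilities, the complete stopping condition can be reached within a factor $O(\sqrt{\log n})$ of the least expected effort. The factor is constant when the probabilities have bounded ratio.

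It remains open whether a constant factor is possible for arbitrary probabilities. Another open problem is to divide judgments optimally among topics for mean average precision.

## 7. REFERENCES

[1] R. Bar-Yehuda. Using Homogeneous Weights for Approximating the Partial Cover Problem. *Journal of Algorithms*, 39(2):137–144, 2001.

[2] B. Carterette. *Low-Cost and Robust Evaluation of Information Retrieval Systems*. PhD thesis, University of Massachusetts Amherst, 2008.

[3] B. Carterette, J. Allan, and R. Sitaraman. Minimal Test Collections for Retrieval Evaluation. In *Proceedings of SIGIR*, 2006.

[4] B. Carterette, V. Pavlu, E. Kanoulas, J. A. Aslam, and J. Allan. Evaluation Over Thousands of Queries. In *Proceedings of SIGIR*, 2008.

[5] K. C. Chung and T. H. Yao. On Lattices Admitting Unique Lagrange Interpolations. *SIAM Journal on Numerical Analysis*, 14(4):735–743, 1977.

[6] C. de Boor, A. Ron, and Z. Shen. On Ascertaining Inductively the Dimension of the Joint Kernel of Certain Commuting Linear Operators. *Advances in Applied Mathematics*, 17, 1996.

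[7] A. Deshpande, L. Hellerstein, and D. Kletenik. Approximation Algorithms for Stochastic Boolean Function Evaluation and Stochastic Submodular Set Cover. In *Proceedings of SODA*, 2014. arXiv:1303.0726.

[8] D. Golovin and A. Krause. Adaptive Submodularity: Theory and Applications in Active Learning and Stochastic Optimization. *Journal of Artificial Intelligence Research*, 42:427–486, 2011.

[9] B. Kind and P. Kleinschmidt. Schälbare Cohen-Macauley-Komplexe und ihre Parametrisierung. *Mathematische Zeitschrift*, 167:173–179, 1979.

[10] A. Moffat, W. Webber, and J. Zobel. Strategic System Comparisons via Targeted Relevance Judgments. In *Proceedings of SIGIR*, 2007.

[11] T. Schnabel, A. Swaminathan, P. Frazier, and T. Joachims. Unbiased Comparative Evaluation of Ranking Functions. arXiv:1604.07209, 2016.

[12] W. Wang, A. Gupta, and J. Williams. Probing to Minimize. arXiv:2111.01955, 2021.

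## APPENDIX

### A. PROOF OF THEOREM 1

In this section $a_i,b_i$ are arbitrary reals, $\varphi$ is nondecreasing, $\lambda\ge0$, and

$$c_{ij}=\varphi\big(\min(a_i,a_j)-\min(b_i,b_j)\big),\qquad f(T)=\sum_{i\in T}c_{ii}+\lambda\sum_{i,j\in T,\ i<j}c_{ij}.$$

Algorithm 1 uses the weights $w_i=c_{ii}+\lambda\sum_{j\in S}c_{ij}$. The main text has $\varphi(x)=x$ and $\lambda=1$. Taking $\varphi(x)=x$, $\lambda=p$ and $R=C$ with certainty recovers the theorem of [3], because $p\,f(T)$ is then the objective of that theorem.

We need three lemmas. Lemma 1(i), and the plan of Lemma 2, come from [3]. We give full proofs because we need them for general $\varphi$ and within an arbitrary set $R$.

**Lemma 1.** *(i) $c_{ij}$ lies between $c_{ii}$ and $c_{jj}$. (ii) If $c_{ij}<c_{jj}\le c_{hj}$, then $c_{hi}\le c_{hj}$.*

*Proof.* (i) By symmetry assume $a_i\ge a_j$. If $b_i\ge b_j$, then $c_{ij}=c_{jj}$. Otherwise apply $\varphi$ to $a_i-b_i\ge a_j-b_i\ge a_j-b_j$.

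(ii) The inequality $c_{ij}<c_{jj}$ forces $a_i<a_j$. If $\min(b_h,b_i)\ge\min(b_h,b_j)$, the claim follows by monotonicity. Otherwise $b_i<b_h$ and $b_i<b_j$, so $c_{hi}\le\varphi(a_i-b_i)=c_{ij}<c_{hj}$. ∎

For $m\le|R|$, let $G_m=G_m(R)$ be the set of the first $m$ relevant documents that $G$ finds.

**Lemma 2.** *$f(G_m)\ge f(T)$ for every $m$-element subset $T$ of $R$.*

*Proof.* When the $s$th relevant document $g_s$ is selected, $S=G_{s-1}$ and all of $R\setminus G_{s-1}$ is unjudged. So $g_s$ has the largest weight in $R\setminus G_{s-1}$.

We first show by induction on $s$ that

$$c_{g_sj}\ge c_{jj}\quad\text{for all } j\in R\setminus G_s. \tag{2}$$

Suppose that $i=g_s$ has $c_{ij}<c_{jj}$ for such a $j$. Lemma 1(i) gives $c_{ii}<c_{jj}$. For $h\in G_{s-1}$, the induction hypothesis and Lemma 1(ii) give $c_{hi}\le c_{hj}$. Then $w_i<w_j$, a contradiction.

Now use induction on $m$, the case $m=0$ being trivial. Choose $t\in T\setminus G_{m-1}$ with $c_{tt}$ largest. For $j\in(T\setminus\{t\})\setminus G_{m-1}$ and $h\in G_{m-1}$, Lemma 1(i) and (2) give $c_{jt}\le c_{tt}\le c_{ht}$. The sets $T\setminus\{t\}$ and $G_{m-1}$ have the same size, so

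$$\begin{aligned}f(T)&=f(T\setminus\{t\})+c_{tt}+\lambda\sum_{j\in T\setminus\{t\}}c_{jt}\\&\le f(G_{m-1})+c_{tt}+\lambda\sum_{h\in G_{m-1}}c_{ht}\ \le\ f(G_m).\end{aligned}$$

The last step is the choice of $g_m$. ∎

Let $\pi$ be a deterministic policy, continued until every document is judged. Its *run on $T$* is its sequence of judgments when $R=T$. For nonempty $T$, let $D_\pi(T)$ be the nonrelevant documents judged in that run before the last member of $T$.

Each run gives a string of $n$ answers, with 1 for relevant, and different sets give different strings. Write $T\prec_\pi T'$ if the string of $T$ is lexicographically smaller than that of $T'$.

The next lemma is the main step. It uses no property of $G$ beyond determinism and the stated hypothesis.

**Lemma 3.** *Let $m\ge1$ and let $\mathcal F$ be a family of $m$-element subsets of $C$. Suppose that $G_m(R)\in\mathcal F$ whenever $R$ contains a member of $\mathcal F$. Then for every deterministic $\pi$ and every integer $j\ge0$,*

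$$\#\{T\in\mathcal F:|D_\pi(T)|\le j\}\ \le\ \#\{T\in\mathcal F:|D_G(T)|\le j\}.$$

*Proof.* Recall that documents are the integers $1,\dots,n$. For each document $i$, define a real function on $\mathcal F$ by

$$\ell_i(T)=\prod_{t\in T}(i-t).$$

It vanishes exactly when $i\in T$. Let $V$ be the space of functions on $\mathcal F$ spanned by products of at most $j$ of the $\ell_i$. Repeated factors and the empty product are allowed. For $T\in\mathcal F$ put

$$e_T^\pi=\prod_{i\in D_\pi(T)}\ell_i .$$

We show that $\dim V$ lies between the two counts.

*Independence.* Clearly $e_T^\pi(T)\ne0$. Suppose $T\prec_\pi T'$, and consider the first answer at which the two runs differ. Both runs judge the same document $i$ at that step, and $i\in T'\setminus T$. Fewer than $m$ relevant documents have been found before it, so $i\in D_\pi(T)$ and $e_T^\pi(T')=0$.

The matrix $(e_T^\pi(T'))$ is thus triangular with nonzero diagonal, and the functions $e^\pi_T$ are linearly independent. Those with $|D_\pi(T)|\le j$ belong to $V$. So the left-hand count is at most $\dim V$.

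*Spanning.* Let $V'$ be the span of the $e_T^G$ with $|D_G(T)|\le j$. We show that every product $\mu$ of at most $j$ factors lies in $V'$. Products that vanish on all of $\mathcal F$ need no argument.

For any other product, let $A$ be the set of indices of its factors. Then $C\setminus A$ contains a member of $\mathcal F$, so by hypothesis $T=G_m(C\setminus A)$ belongs to $\mathcal F$. Call $T$ the *label* of the product. The runs of $G$ on $T$ and on $C\setminus A$ agree through the $m$th relevant answer. In particular, $D_G(T)\subseteq A$.

We use induction on the number of factors and, for a fixed number, on the label in the order $\prec_G$. If $\mu$ has exactly $|D_G(T)|$ factors, then $\mu=e_T^G\in V'$. Otherwise write $\mu=\nu\,\ell_i$, where $\nu$ still contains every factor of $e_T^G$.

For any $T'\in\mathcal F$, the polynomial $\prod_{t\in T'}(y-t)-\prod_{t\in T}(y-t)$ has degree less than $m$ in $y$. At each $t\in T$ its value is $\ell_t(T')$. Lagrange interpolation at the $m$ points of $T$, evaluated at $y=i$, gives

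$$\ell_i(T')=\ell_i(T)+\sum_{t\in T}\beta_t\,\ell_t(T'),\qquad \beta_t=\prod_{s\in T\setminus\{t\}}\frac{i-s}{t-s}.$$

The coefficients do not depend on $T'$. So, as functions on $\mathcal F$,

$$\mu=\ell_i(T)\,\nu+\sum_{t\in T}\beta_t\,\nu\,\ell_t. \tag{3}$$

The product $\nu$ has fewer factors than $\mu$, and hence lies in $V'$.

Consider a nonzero product $\nu\ell_t$ in (3). It has as many factors as $\mu$. Let $A'$ be its index set and $T''$ its label. The set $A'$ contains $D_G(T)$ and meets $T$. Therefore the run on $C\setminus A'$ follows the run on $T$ until it first judges a member of $T\cap A'$. At that step it receives 0 where the run on $T$ receives 1.

Fewer than $m$ relevant documents have been found at that point. So the run on $T''$ agrees with the run on $C\setminus A'$ through this step, and $T''\prec_G T$. By induction $\nu\ell_t\in V'$.

Equation (3) now gives $\mu\in V'$. Hence $V=V'$, and $\dim V$ is at most the right-hand count. ∎

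It remains to turn the count into a probability.

*Proof of Theorem 1.* By conditioning on its coin flips, we may assume $\pi$ is deterministic. Let $\omega_r$ be the probability that $R$ equals a given $r$-set.

Fix a set $T$ of size $m$, with $1\le m\le k$. We have $S_k^\pi=T$ exactly when two conditions hold:

- The run on $T$ finds all of $T$ within $k$ judgments, that is, $|D_\pi(T)|\le k-m$.
- $R$ agrees with $T$ on the first $k$ documents of that run.

Given the first condition, $\binom{n-k}{r-m}$ sets $R$ of size $r$ satisfy the second. So for any family $\mathcal F$ of $m$-sets,

$$P(|R|=r,\ S_k^\pi\in\mathcal F)=\omega_r\binom{n-k}{r-m}\,\#\{T\in\mathcal F:|D_\pi(T)|\le k-m\}. \tag{4}$$

For $m=0$ we have $P(|R|=r,\ S_k^\pi=\emptyset)=\omega_r\binom{n-k}{r}$ for every policy, so that case needs no comparison.

(a) Let $\mathcal F$ consist of the $m$-sets with $f(T)\ge\theta$. By Lemma 2 it satisfies the hypothesis of Lemma 3. The claim follows from (4).

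(b) Take $\theta$ below every value of $f$ in (a). Both sides sum to 1 over $r$ and $m$, so $(|R|,|S_k|)$ has the same law under both policies. Conditional on each value of this pair, (a) says that $f(S_k^G)$ stochastically dominates $f(S_k^\pi)$. This gives (b).

(c) Let $\mathcal F_m$ consist of the $m$-sets that have a subset $Y$ with $f(Y)\ge\theta$. If $R$ contains a member of $\mathcal F_m$ with such a subset $Y$, Lemma 2 gives $f(G_{|Y|})\ge\theta$. Since $G_{|Y|}\subseteq G_m$, we have $G_m\in\mathcal F_m$, and Lemma 3 applies.

The same argument shows that $S_k^G\in\mathcal F_m$ implies $\tau_\theta^G\le k$. For any policy, $\tau_\theta^\pi\le k$ implies $S_k^\pi\in\bigcup_m\mathcal F_m$. Therefore

$$P(\tau_\theta^\pi\le k)\le\sum_m P(S_k^\pi\in\mathcal F_m)\le\sum_mP(S_k^G\in\mathcal F_m)\le P(\tau_\theta^G\le k).\qquad∎$$

### B. PROOF OF THEOREM 2

We return to the notation of the main text. Give document $i$ a *relevant price* $u_i=1/p_i$ and a *nonrelevant price* $v_i=1/(1-p_i)$. Prices and scores of sets are sums over their members. Write $d_{ij}=\max(c_{ij},0)$. We describe the searches for $f^+$. Exchanging the two systems gives those for $f^-$.

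A search has a budget $B$, and it *examines* documents. If a document has been judged before, the search reads the stored answer. Otherwise it requests a judgment. Each search starts afresh, bases its choices only on the documents that it has examined itself, and breaks ties by document number.

There are two kinds of search:

- A *raising search* keeps every relevant document it examines. Its kept set $Y$ must satisfy $f^+(Y)\ge f^+(T)$ for all $T\subseteq R$ with $u(T)\le B$.
- A *lowering search* keeps every nonrelevant document it examines. Its kept set $Y$ must satisfy $f^+(C\setminus Y)\le f^+(C\setminus T)$ for all $T\subseteq C\setminus R$ with $v(T)\le B$.

A document is *affordable* for a search if its price of the corresponding kind is at most $B$.

**Algorithm 2.** For each budget $B$ in an increasing sequence, run a raising search and a lowering search for each of $f^+$ and $f^-$. Stop as soon as all the judgments made so far satisfy (1).

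The budgets and searches are specified in the proof below. We first construct the searches.

**Lemma 4.** *For $B>0$ there is a lowering search with $v(Y)\le3B$. If all nonrelevant prices are equal and $B$ is a multiple of that price, then $v(Y)\le 2B$.*

*Proof.* Consider all pairs $e=\{i,j\}$, allowing $i=j$. A pair is *open* until one of its documents is kept. Starting from zero at time 0, increase a variable $y_e$ at rate $d_e$ while $e$ is open. The *load* of document $i$ is $\sum_{e\ni i}y_e$.

Examine an affordable, unexamined document when its load reaches $v_i$, handling ties one at a time. Stop when $v(Y)\ge2B$, or when no affordable unexamined document lies in an open pair with $d_e>0$. Both price bounds follow from this rule.

Let $T\subseteq C\setminus R$ have $v(T)\le B$, so that all its members are affordable. Let $\mathcal Y$ and $\mathcal T$ be the sets of pairs meeting $Y$ and $T$. We must show $d(\mathcal Y)\ge d(\mathcal T)$. If the search stops for the second reason, every positive pair in $\mathcal T$ is closed, and we are done.

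Otherwise $v(Y)\ge2B$, and the search stops at some time $t>0$. Suppose $d(\mathcal Y)<d(\mathcal T)$. Pairs outside $\mathcal Y$ were open throughout, so

$$y(\mathcal Y\setminus\mathcal T)\le t\,d(\mathcal Y\setminus\mathcal T)<t\,d(\mathcal T\setminus\mathcal Y)=y(\mathcal T\setminus\mathcal Y).$$

Thus $y(\mathcal Y)<y(\mathcal T)$.

Each member of $Y$ has load equal to its price. Each member of $T$ has load at most its price, since it is examined and kept before its load can exceed it. A pair contributes to at most two loads, so

$$v(Y)\le2y(\mathcal Y)<2y(\mathcal T)\le2v(T)\le2B,$$

a contradiction. ∎

With unequal probabilities Lemma 2 no longer supplies a raising search, because it compares sets by size and not by price. We use the following observation instead:

$$b_i\le b_j\ \text{ and }\ a_h\ge a_j\quad\Longrightarrow\quad d_{ih}\ge d_{ij}. \tag{5}$$

Indeed, $\min(a_i,a_h)\ge\min(a_i,a_j)$ and $\min(b_i,b_h)\le b_i=\min(b_i,b_j)$. So a few documents ranked highly by the first system can stand in for one member of every pair.

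**Lemma 5.** *Let $K=\lceil\sqrt\kappa\,\rceil$, and let $B\ge2$ be a power of two. There is a raising search with $u(Y)\le(3K+7)B$.*

*Proof.* Only affordable documents are examined. Divide them into classes $C_l=\{i:2^{l-1}<u_i\le2^l\}$ for $1\le l\le\log_2B$. Put $m_l=\lceil 2B/(K2^l)\rceil$. The search makes three passes, each of which ends early if it runs out of documents.

1. In each class separately, examine documents in decreasing order of $a_i$ until $m_l$ relevant ones are found. Let $H$ be all the documents kept in this pass.
2. Put $\sigma_i=\sum_{h\in H}d_{ih}$. Examine the remaining documents in decreasing order of $\sigma_i/u_i$ until the newly kept set $I$ has $u(I)\ge(K+1)B$.
3. Put $W=H\cup I$ and $\sigma'_i=d_{ii}+\sum_{h\in W}d_{ih}$. Examine the remaining documents in decreasing order of $\sigma'_i/u_i$ until the newly kept set $J$ has $u(J)\ge B$.

The kept set is $Y=W\cup J$.

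*Price.* The classes with $2^l\le B/n$ have total price at most $B$. At most $\lceil\log_2n\rceil$ other classes exist, and at most $1+\lceil\log_2(p_{\max}/p_{\min})\rceil$ classes are nonempty. So at most $\kappa$ other classes contribute, each at most $m_l2^l\le2B/K+2^l$. Therefore

$$u(H)\le B+2\kappa B/K+2B\le(2K+3)B.$$

Also $u(I)\le(K+2)B$ and $u(J)\le2B$. Adding these gives the bound.

*Value.* Let $T\subseteq R$ have $u(T)\le B$, and put $T'=T\setminus W$. If $T'$ is empty, the claim holds because $f^+$ is monotone. Otherwise

$$f^+(T)\le f^+(T\cap W)+\sigma'(T')+Q,\qquad Q=\sum_{i,j\in T',\ i<j}d_{ij}. \tag{6}$$

No member of $T'$ was examined in the first two passes. If $T'$ meets $C_l$, then pass 1 kept $m_l$ documents of that class, each with $a$-value at least that of every member of $T'\cap C_l$. Moreover $|T'\cap C_l|\le2B/2^l\le Km_l$. So there is a map $\alpha:T'\to H$, at most $K$-to-one, with $a_{\alpha(j)}\ge a_j$.

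Name each pair in $Q$ so that $b_i\le b_j$. By (5),

$$Q\le\sum_{i\in T'}\sum_{j\in T'}d_{i\,\alpha(j)}\le K\,\sigma(T').$$

Pass 2 did not run out of documents, so $u(I\setminus T)\ge KB$. Let $\rho\ge0$ be the ratio $\sigma_i/u_i$ of the last document it examined. The ratios are at most $\rho$ on $T'$ and at least $\rho$ on $I$. Hence

$$Q\le K\rho B\le\rho\,u(I\setminus T)\le\sigma(I\setminus T)\le f^+(W)-f^+(T\cap W). \tag{7}$$

The last inequality holds because $\sigma(I\setminus T)$ sums distinct pairs that lie in $W$ but not in $T$.

Next we show $\sigma'(T')\le\sigma'(J)$. This is clear if $T'\subseteq J$. Otherwise pass 3 did not run out of documents, so $u(J)\ge B\ge u(T')$. If $\rho'$ is its last ratio, then

$$\sigma'(T'\setminus J)\le\rho'u(T'\setminus J)\le\rho'u(J\setminus T')\le\sigma'(J\setminus T'),$$

as required.

Combining this with (6) and (7) gives $f^+(T)\le f^+(W)+\sigma'(J)\le f^+(Y)$. ∎

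We can now compare Algorithm 2 with an optimal policy. The idea is that once the budget covers the price of what the optimal policy found, our four searches match it on all four quantities in (1).

*Proof of Theorem 2.* If (1) holds before any judgment, there is nothing to prove. Otherwise let an optimal policy stop with judged sets $S^*$ and $N^*$, and put

$$Z=\max\{u(S^*),\,v(N^*)\}>1.$$

Let $x_i$ indicate that document $i$ is relevant. When $i$ is first judged, both $x_iu_i$ and $(1-x_i)v_i$ have conditional mean 1 given the past. Hence

$$\mathbb E\,u(S^*)=\mathbb E\,v(N^*)=\mathrm{OPT},\qquad \mathbb EZ\le2\,\mathrm{OPT}.$$

Charge each new judgment of Algorithm 2 the amount $x_iu_i$ if a raising search requests it, and $(1-x_i)v_i$ if a lowering search does. For the same reason, the expected total charge equals the expected number of judgments. Only kept documents incur a charge.

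Suppose the four searches for some budget $B\ge Z$ have finished. Apply their guarantees with $T=S^*$ and $T=N^*$. Since $f^+$ and $f^-$ are monotone, our $L$ is at least the optimal policy's final $L$, and our $U$ is at most its final $U$. As $L\le f(R)\le U$, condition (1) holds. So Algorithm 2 never goes beyond the first budget that is at least $Z$.

(a) Put $q=1-p$. The budgets are the numbers $s/p$ and $s/q$ for $1\le s\le n$, in increasing order. Note that $Z$ is one of them.

The raising search is Algorithm 1 with coefficients $d_{ij}$, run until it has found $\lfloor pB\rfloor$ relevant documents or examined everything. Its guarantee follows from Lemma 2, with $\varphi(x)=\max(x,0)$ and $\lambda=1$, and from the monotonicity of $f^+$. Its kept set has price at most $B$.

The lowering search is that of Lemma 4 with budget $\lfloor qB\rfloor/q$, and it does nothing if that number is 0. This rounding excludes no set $T$ with $v(T)\le B$. Its kept set has price at most $2B$.

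In both searches the budget affects only when the search stops. Each run is therefore an initial segment of the corresponding run with budget $Z$, and the total charge is at most $2(Z+2Z)=6Z$. This gives the bound $12\,\mathrm{OPT}$.

For the other bound, $u(S^*)-v(N^*)$ is a martingale stopped within $n$ steps. Each judgment contributes an increment of conditional variance $1/p+1/q=1/(pq)$, so its second moment is $\mathrm{OPT}/(pq)$. Thus

$$\mathbb EZ=\mathrm{OPT}+\tfrac12\,\mathbb E\,|u(S^*)-v(N^*)|\le\mathrm{OPT}+\tfrac12\sqrt{\mathrm{OPT}/(pq)}.$$

Multiplying by 6 completes (a).

(b) For equal probabilities this follows from (a). Otherwise use the budgets $2,4,8,\dots$ and the searches of Lemmas 4 and 5. Budget $B$ incurs a charge of at most $2(3K+7)B+6B=(6K+20)B$. The budgets used sum to less than $4Z$. The expected total charge is therefore at most

$$4(6K+20)\,\mathbb EZ\le(48K+160)\,\mathrm{OPT}.$$

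Finally, each search examines at most $n$ documents and needs $O(n^2)$ arithmetic operations to choose each one. There are at most $2n$ budgets in (a), and $O\big(\log(n\max_i\max(u_i,v_i))\big)$ in (b). ∎
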